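# Exact Decay Rates in Ladder Models for Life History Data with Beta Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent beta process priors on the hazards of a Markov chain make its transition matrix a product of random matrices. We ask how fast such a chain is absorbed or forgets its starting point. We find all the almost sure decay rates for ladder models, in which only neighbouring states communicate, when the $K$ hazards share a constant strength parameter $c$ and a prior guess $\alpha t$. Sums of the rates are given by explicit integrals for every $c>0$. For $c=1$ the nonzero rates are $\alpha\pi^2q^2/\{(K+1)(K+2)\}$, where $q$ runs through the positive integers $K,K-2,K-4,\dots$. The proof constructs the stationary law of a random subspace as a marginal of an explicit density in twice the dimension.

*Key words and phrases.* Beta process, birth–death chain, Lyapunov exponent, product integral, survival tail, total positivity.

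## 1. Introduction and summary

Let a cumulative hazard be a beta process in the sense of Hjort (1990), with constant strength $c$ and prior guess $\alpha t$. The expected survival function is $e^{-\alpha t}$. The survival function actually drawn decays at the larger rate $\alpha c\psi'(c)$, where $\psi=\Gamma'/\Gamma$, by the law of large numbers. For $c=1$ this is $\alpha\pi^2/6$.

Section 5 of Hjort's paper treats Markov chains, with an independent beta process for each transition. What is the corresponding rate when an individual moves back and forth between stages of an illness before dying? If nobody dies, how fast is the initial stage forgotten? These rates govern all long-range extrapolation, because posterior and prior agree after the last observation. They are Lyapunov exponents of a product of noncommuting matrices.

We determine them for ladder models with equal parameters. For example, take $N$ stages, death possible from one end stage, and $c=1$. The random survival function then satisfies

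$$-\frac1t\log S(t)\to\frac{\alpha\pi^2}{2N(2N+1)}\qquad\text{a.s.}$$

The same random matrices are known in statistical physics. They are a time-continuous form of the beta random walk of Barraquand and Corwin (2017), and their inverses resemble the inverse beta polymer of Thiery and Le Doussal (2015). Averaging several individuals over the prior gives the harmonic model of Frassek, Giardinà and Kurchan (2020). Spectral gap results for that model, such as those of Kim, Quattropani and Sau (2025), concern moments and do not identify almost sure rates.

Full Lyapunov spectra are known mainly for rotation invariant ensembles; see Forrester and Zhang (2018). For products of local averaging matrices, Nguyen and Volkov (2017) compute exact rates with three points. Barraquand and Le Doussal (2023) and De Luca and Le Doussal (2026) study nonintersecting continuum polymers on a line and on a circle. We know of no earlier formula for the rates of a beta process ladder of general length, even for the smallest one.

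We borrow three ideas.

- Barraquand, Corwin and Yang (2024) obtained the stationary law of one log-gamma polymer on a strip as a marginal of a two-layer measure, and Barraquand (2024) gave integral formulae for such measures. We need a version for beta processes and for subspaces of every dimension.
- The group acting on our doubled space is the one used by Jacquet and Shalika (1990).
- The form of the answer for $c=1$ was suggested by Basso (2012). He found slopes proportional to $m^2/\{J(J+1)\}$ at weak coupling for a closed spin chain of length $J$, assuming a continuation to noninteger spin.

No theorem from these papers is used.

Section 2 states the result. The doubled space is built in Section 3 and its normalizing constant is evaluated in Section 4. Section 5 proves stationarity and finds the rates, and Section 6 lists some open problems. Two geometric lemmas are proved in the Appendix.

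## 2. Ladder models

### 2.1. *The random transition matrix*

The states lie on a line, and from each nonabsorbing state a move to any neighbour is possible. Let $K$ be the number of possible transitions. There are three cases.

- (a) States $0,\dots,N$, with $0$ absorbing; $K=2N-1$.
- (b) States $0,\dots,N+1$, with both ends absorbing; $K=2N$.
- (c) States $1,\dots,N+1$, with none absorbing; $K=2N$.

Give the transitions independent cumulative hazards $A_{j,j\pm1}\sim\text{beta}\{c,A_0\}$, where $A_0(t)=\alpha t$ and $c,\alpha>0$ are constants. The jumps of each hazard form a Poisson process with intensity $\alpha c\,\nu_c(ds)\,dt$, where

$$\nu_c(ds)=s^{-1}(1-s)^{c-1}ds,\qquad -\int_0^1\log(1-s)\,\nu_c(ds)=\psi'(c).$$

Let $P(t)$ be the transition matrix over $(0,t]$ between nonabsorbing states. It is a time-ordered product. A jump of size $s$ in $A_{j,j\pm1}$ contributes the factor

$$v_j\mapsto(1-s)v_j+sv_{j\pm1},\tag{2.1}$$

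where the other coordinates are unchanged and $v=0$ at absorbing states.

The entries of $P(t)$ are bounded and its determinant is $\prod(1-s)$. By the multiplicative ergodic theorem, its singular values are a.s. of the form $\exp\{-\lambda t+o(t)\}$ with nonrandom $\lambda$. In case (c), discard the rate $0$ belonging to constant vectors. In every case this leaves $\lambda_1\le\dots\le\lambda_N$, with

$$\lambda_1+\dots+\lambda_N=K\alpha c\,\psi'(c).\tag{2.2}$$

### 2.2. *The decay rates*

**THEOREM 2.1.** *In each of the models* (a)–(c), *for $1\le n<N$,*

$$\lambda_{N-n+1}+\dots+\lambda_N=2\alpha c\;E\sum_{a=1}^n\operatorname{Re}\psi'(\tfrac12c+\mathrm ix_a),\tag{2.3}$$

*where $(x_1,\dots,x_n)$ has density on $(0,\infty)^n$ proportional to*

$$\prod_{a<b}(x_a^2-x_b^2)(\cosh^2\pi x_a-\cosh^2\pi x_b)\prod_ax_a\sinh(2\pi x_a)\,|\Gamma(\tfrac12c+\mathrm ix_a)|^{2K+4}.\tag{2.4}$$

Together with (2.2), this determines every $\lambda_m$.

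**COROLLARY 2.1.** *If $c=1$, then*

$$\lambda_m=\frac{\alpha\pi^2q_m^2}{(K+1)(K+2)},\qquad m=1,\dots,N,$$

*where $q_m=2m-1$ in case* (a) *and $q_m=2m$ in cases* (b) *and* (c).

**PROOF.** Here $|\Gamma(\frac12+\mathrm ix)|^2=\pi\operatorname{sech}\pi x$ and $2\operatorname{Re}\psi'(\frac12+\mathrm ix)=\pi^2\operatorname{sech}^2\pi x$. Put $\phi_q=\operatorname{sech}^q\pi x$, and let $V_q$ be the vector with entries

$$\int_0^\infty x^{2b-1}\sinh(\pi x)\,\phi_{q+1}\,dx=\frac{2b-1}{\pi q}\int_0^\infty x^{2b-2}\phi_q\,dx,\qquad b=1,\dots,n.$$

Write the first product in (2.4) as two Vandermonde determinants. Andréief's identity gives

$$E\sum_a\operatorname{sech}^2\pi x_a=\frac{\det(V_{K+2},V_{K-2},\dots,V_{K-2n+2})}{\det(V_K,V_{K-2},\dots,V_{K-2n+2})}.$$

Let $Q$ be the sum of $q^2$ over $q=K,K-2,\dots,K-2n+2$. Since $\phi_q''/\pi^2=q^2\phi_q-q(q+1)\phi_{q+2}$, the $2n$th derivative of $\phi_{K-2n+2}$ is proportional to

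$$K(K+1)\phi_{K+2}-Q\phi_K+\text{terms of lower index}.$$

This derivative is orthogonal to each $x^{2b-2}$. The ratio of determinants is therefore $Q/\{(K+1)(K+2)\}$, which gives $\lambda_2,\dots,\lambda_N$. Finally, $\lambda_1$ follows from (2.2) and $\sum_mq_m^2=K(K+1)(K+2)/6$. □

**REMARK 2A.** The entries of $P(1)$ are a.s. positive. Hence in (a) and (b) the survival probability from every transient state decays at rate $\lambda_1$. In (c), $\lambda_1$ is the rate at which the rows of $P(t)$ merge. For comparison, the prior guess has rates $4\alpha\sin^2\{\pi q_m/(2K+4)\}$. By Hjort's Theorem 5.2, data from a bounded period change only the law of an invertible initial factor of $P(t)$. The rates $\lambda_m$ therefore also hold a posteriori.

### 2.3. *Reductions*

Rescale time so that $\alpha c=1$. In case (c), the partial sums of a row vector with total zero evolve by the maps (2.1) of case (b). Thus (b) and (c) have the same rates.

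Consider (b), and put $k=N+1$. In the coordinates $f_j=(-1)^jv_j$ the inverse of (2.1) is

$$f_j\mapsto\frac{f_j+sf_{j\pm1}}{1-s},\qquad 0<j<k,\quad f_0=f_k=0.\tag{2.5}$$

These matrices have nonnegative minors. The left side of (2.3), say $S_n$, is the growth rate of the $n$th exterior power of their product.

We allow the transition $N\to N+1$ to have Lévy measure $\nu_{c/2+\theta}$, for any $\theta>0$. We shall prove (2.3) with one of the $2k$ factors $|\Gamma(\frac12c+\mathrm ix_a)|^2$ replaced by $|\Gamma(\theta+\mathrm ix_a)|^2$. Taking $\theta=c/2$ gives (b).

That transition contributes only diagonal factors. By nonnegativity of the minors, deleting it changes $S_n$ by at most $\psi'(c/2+\theta)$. As $\theta\to\infty$ this bound tends to zero, while $|\Gamma(\theta+\mathrm ix)/\Gamma(\theta)|$ tends to $1$ from below. Dominated convergence then gives (a).

From now on $n\ge1$ and $r=k-n\ge2$.

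## 3. A doubled state space

### 3.1. *Definitions*

Let $\mathbb D=\mathbb R[\varepsilon]$, with $\varepsilon^2=0$. A *configuration* consists of $h_0,\dots,h_k\in\mathbb D^n$ with $h_0,h_k\in\varepsilon\mathbb R^n$. The real parts $f_j\in\mathbb R^n$ of the $h_j$ will follow (2.5). Extend the sequence, and define a second one, by

$$h_{-j}=-\varepsilon h_j\quad(0<j<k),\qquad h_{j+2k}=-h_j,$$

$$g_j=h_{j-1}+h_j,\quad g_{1-j}=-\varepsilon g_j\quad(1\le j\le k),\qquad g_{j+2k}=-g_j.$$

Let $[\,\cdot\,]$ be the real determinant on $\mathbb D^n\cong\mathbb R^{2n}$, normalized by $[-\varepsilon e_n,\dots,-\varepsilon e_1,e_1,\dots,e_n]=1$ for the standard basis. A *minor* is $[h_{j_1},\dots,h_{j_{2n}}]$ with $j_1<\dots<j_{2n}<j_1+2k$. It depends only on the indices modulo $2k$. Call an index *thin* if it lies in $[k,2k]$ modulo $2k$; the corresponding vector lies in $\varepsilon\mathbb R^n$. Put

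$$\Delta_p=[h_{p-n},\dots,h_{p+n-1}]\quad(1\le p\le k),\qquad D_p=[g_{p-n+1},\dots,g_{p+n}]\quad(0\le p\le k).$$

Expansion gives

$$D_p=\sum_l[h_{p-n},\dots,\widehat{h_l},\dots,h_{p+n}],\tag{3.1}$$

where the omitted index $l$ ranges over $[p-n,p+n]\cap[0,k]$. Thus $D_p$ is also a *bordered determinant* of these $2n+1$ columns. Its extra top row has entries $(-1)^{l-p+n}$ for $0\le l\le k$, and zero elsewhere.

Extend $\Delta$ and $D$ to indices modulo $2k$ by $\Delta_{1-p}=\Delta_p$ and $D_{-p}=D_p$. With $\ell(a+\varepsilon b)=b/a$ and determinants taken over $\mathbb D$, define

$$X_i=\Delta_i/D_i,\qquad W=\ell\{\det(g_{r+1},\dots,g_k)\}-\ell\{\det(g_1,\dots,g_n)\}.$$

The group $GL_n(\mathbb D)$ preserves the $X_i$, $W$, the signs of the minors, and Lebesgue measure divided by $\prod_1^k\Delta_p$.

Let $\mathscr R$ be the set of configurations with all minors nonnegative and all $\Delta_p>0$, taken modulo this group. Let $\Omega$ be the quotient measure. Explicitly, normalize $g_a=e_a$ for $1\le a\le n$ and set

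$$\Omega=dh_0\,dh_{n+1}\cdots dh_k\Big/\prod_{p=1}^k\Delta_p.$$

Lemma A.1 shows that $\mathscr R$ is nonempty and open, and that a minor is positive on $\mathscr R$ exactly when it has at most $n$ thin indices. It follows that:

- $\mathscr R$ is a union of components of $\{\prod\Delta_p\ne0\}$;
- every $D_p$ is positive, and $X_p\le1$ for $1\le p\le r$, by (3.1);
- the $n\times n$ minors of $(f_1,\dots,f_N)$ are nonzero and have a common sign.

The row space $H$ of $(f_1,\dots,f_N)$ is an $n$-dimensional subspace of $\mathbb R^N$.

*Reflection* means reversing $h_0,\dots,h_k$ and replacing $\varepsilon$ by $-\varepsilon$. It preserves $\mathscr R$, $\Omega$ and $W$, and takes $X_i$ to $X_{i+k}$.

### 3.2. *Lines*

For $i=j-n$ with $0<j<k$, the *$i$-lines* are the orbits of

$$h_j\mapsto(h_j+sh_{j+1})/(1-s),\qquad s<1.\tag{3.2}$$

The $(-n)$-lines are the orbits of $h_0\mapsto h_0+\tau h_{-1}$. The $(i+k)$-lines are the reflections of the $i$-lines.

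Thus the $(j-n)$-lines and the $(-j-n)$-lines lift the two maps (2.5). The $(-n)$-lines and the $r$-lines leave $H$ fixed. Write $i^*=-i-2n$.

**LEMMA 3.1.** *An $i$-line meeting $\mathscr R$ meets it in an interval $0<y<1$, along which $\Omega$ disintegrates as $dy/\{y(1-y)\}$. There are constants $C,a>0$ and $x<1$, depending on the line, such that the following holds.*

(i) *If $i\not\equiv0,-n\pmod k$, then*

$$X_i=\frac{C(1-x)y}{1-xy},\quad X_{i+1}=C(1-y),\quad X_{-i}\propto\frac{1-y}{1-xy},\quad X_{i^*}\propto y.$$

(ii) *If $i\equiv0\pmod k$, then*

$$X_i=\frac{Cay}{1-y},\quad X_{i+1}=C(1-y),\quad X_{i^*}\propto y,\quad W=\text{const.}+\frac{ay}{1-y}.$$

(iii) *If $i\equiv-n\pmod k$, then the formulae of* (ii) *hold with $X_i$ and $X_{i+1}$ interchanged and $X_{-i}$ in place of $X_{i^*}$.*

*The unlisted $X_m$ are constant, as is $W$ in* (i). *In* (i) *and* (ii), *a jump of size $s$ sends $y$ to $(1-s)y$.*

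**PROOF.** By reflection, take $i=j-n$ with $0\le j<k$. First let $j>0$ and $\rho=1/(1-s)$. The map (3.2) multiplies $g_{j+1}$ and $g_{-j}$ by $\rho$, and adds $\rho-1$ times these vectors to $g_j$ and $g_{1-j}$, respectively. Note that

$$\Delta_p=\pm[h_l,g_{p-n+1},\dots,g_{p+n-1}],\qquad l\in\{p-1,p\}\setminus\{j\}.$$

So each $\Delta_p$ or $D_p$ gains a factor $\rho$ for each of $g_{j+1},g_{-j}$ that it contains. Beyond this only $\Delta_{i+1}$ and $D_i$ change, each by a factor affine in $\rho$. The exception is $i=0$, where the factor of $D_0=\det(f_1,\dots,f_n)^2$ is the square of that of $\Delta_1$.

The powers of $\rho$ cancel in every ratio except $X_{i+1}$ and $X_{i^*}$, each of which gains $1/\rho$. Lebesgue measure gains $\rho^{2n}$, and $\prod\Delta_p$ gains $\rho^{2n-1}$. By Lemma A.1 the affine factors are increasing, and that of $\Delta_{i+1}$ is negative at $\rho=0$. Rescale $\rho$ to put its root at $1$, and set $y=1/\rho$. This gives the interval and the measure.

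Suppose $i\ne0$. To first order, the map adds to an end column of the bordered determinant $D_i$ its outer neighbour; its other effects cancel in $X_{-i}=\Delta_{i+1}/D_i$. The three-term Plücker relation gives

$$\left|\frac{d\log X_{-i}}{d\log\rho}\right|=\frac{\Delta_iD_{i+1}}{\Delta_{i+1}D_i}=\frac{X_i}{X_{i+1}}.\tag{3.3}$$

This is nonzero, so the root $x$ of the factor of $D_i$ is strictly below $1$. Equation (3.3) also fixes the relative constant in (i).

For $i=0$, normalize $g_a=e_a$ for $1\le a\le n$. Modulo the real span of $g_{2-n},\dots,g_n$ we have $g_{n+1}=(D_1/D_0)\varepsilon e_n$. Hence $dW/d\log\rho=-D_1/D_0=-X_0/X_1$, which gives (ii).

For $j=0$, the vector $g_1$ is multiplied by $1-\tau\varepsilon$, so $W$ increases by $\tau$. Only $\Delta_n$ and $D_n$ change, and both are increasing and affine in $\tau$. Equation (3.3) holds with $d\tau$ in place of $d\log\rho$. Place their roots at $\tau=0$ and $\tau=-a$, and put $\tau=ay/(1-y)$ to get (iii). □

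## 4. The normalizing constant

For $u=(u_i)$ indexed modulo $2k$, put

$$\mu_u=e^{-W}\prod_iX_i^{u_i}\,\Omega,\qquad Z(u)=\mu_u(\mathscr R).$$

Call an unordered pair $\{i,m\}$ of distinct indices *linked* if $i+m\in[1,2r]$ modulo $2k$. Let $\Pi(u)$ be the product of $\Gamma(u_i+u_m)$ over linked pairs, and put $\hat Z=Z/\Pi$. With $\pm$ denoting a product over signs, define

$$B(u)=\frac1{2^nn!}\int_{(\mathrm i\mathbb R)^n}\frac{\prod_{a,i}\Gamma(u_i\pm y_a)}{\prod_a\Gamma(\pm2y_a)\prod_{a<b}\Gamma(\pm y_a\pm y_b)}\prod_a\frac{dy_a}{2\pi\mathrm i},\qquad \hat B=\frac{B}{\prod_{\{i,m\}}\Gamma(u_i+u_m)}.$$

The last product is over all pairs. Integrals of this type go back to Gustafson (1994).

**THEOREM 4.1.** *If $r\ge2$ and all $u_i>0$, then $Z(u)$ is finite and $\hat Z(u)=\hat B(u)$.*

We shall show that the two sides share a reduction formula, a symmetry and a recursion. Primes refer to $(k-1,n-1)$, which has the same $r$. For $n=0$ we set $Z=B=1$; all pairs are then linked.

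**LEMMA 4.1.** *$Z$ is finite when all $u_i>0$. If $u_{1-n}=x=-u_{-n}$ and the other $u_i$ exceed $|x|$, then $\hat Z(u)=\hat Z'(u')$, where $u'=(u_i;\ 2-n\le i<2k-n)$.*

**PROOF.** In the coordinates of Lemma A.2 the integral factorizes into $Z'(u')$ times

$$\Gamma(u_k+x)\prod_{p=n}^{k-1}\frac{\Gamma(u_p+x)\Gamma(u_{2k-1-p}-x)}{\Gamma(u_p+u_{2k-1-p})}\prod_{p=n+1}^{k-1}\frac{\Gamma(u_p-x)\Gamma(u_{2k-p}+x)}{\Gamma(u_p+u_{2k-p})}.$$

The numerator lists the linked pairs containing a deleted index. The denominator lists the pairs that become linked after the deletion. So this factor is $\Pi/\Pi'$.

By induction, $Z$ is therefore finite when $u_{-n}=u_{1-n}=0$ and the other coordinates are positive. By reflection the same holds when $u_r=u_{r+1}=0$. Every positive $u$ is the midpoint of two such vectors, so the Cauchy–Schwarz inequality proves finiteness. □

**LEMMA 4.2.** *Let all $u_m>0$, and let $\phi$ be constant on $i$-lines. Whenever it converges absolutely, $\Pi^{-1}\int\phi\,d\mu_u$ is symmetric in $u_i,u_{i+1}$. For lines of type* (i) *and all $u_m>1$, the same holds for*

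$$(u_i+u_{i^*}-1)\,\Pi^{-1}\int(\phi/y)\,d\mu_u.$$

*In particular, $\hat Z$ is symmetric in all its arguments.*

**PROOF.** Put $A=u_i+u_{i^*}$ and $G=u_{i+1}+u_{-i}$. Also put $A'=u_{i+1}+u_{i^*}$ and $G'=u_i+u_{-i}$. Up to a symmetric factor, $\Pi$ is $\Gamma(A)\Gamma(G)$, $\Gamma(A)$ or $\Gamma(G)$ in the three cases of Lemma 3.1.

In case (i), the line integral divided by $\Gamma(A)\Gamma(G)$ is a symmetric factor times

$$(1-x)^{u_i}\,{}_2F_1(G',A;A+G;x).$$

This is symmetric by Euler's transformation. Inserting $1/y$ lowers both $A$ and $A'$ by one, which proves the second assertion.

In case (ii), the line integral divided by $\Gamma(A)$ is a symmetric factor times $E\exp(-\xi\xi'/a)$. Here $\xi$ and $\xi'$ are independent gamma variables with shapes $A$ and $A'$, so this too is symmetric. Case (iii) is the same, with shapes $G$ and $G'$. □

**LEMMA 4.3.** *Let $I=\{1,\dots,r\}$, and let $\delta_m$ denote a unit vector. If the $u_i$ are distinct and exceed $1$, then*

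$$\Big(\sum_iu_i-r\Big)\hat Z(u)=\sum_{m\in I}\frac{\hat Z(u-\delta_m)}{\prod_{q\in I\setminus m}(u_m-u_q)(u_m+u_q-1)}.\tag{4.1}$$

**PROOF.** Put $z_l=(-1)^lh_l$. Define a real linear functional $G_p$ on the basis $z_{p-n},\dots,z_{p+n-1}$ by $G_p(z_l)=1$ if $0\le l\le k$, and $G_p(z_l)=0$ otherwise. The linear relations among the $2n+1$ vectors in (3.1) give

$$G_p(z_{p+n})=1-1/X_p,\qquad |G_p(z_{l+n})|\le\prod_{q=p}^lX_q^{-1}\qquad(p\le l\le r).$$

The integrals

$$J_{p,l}=\Pi^{-1}\int\{1-G_p(z_{l+n})\}\,d\mu_u$$

therefore converge absolutely. We claim that

$$J_{p,l}=\sum_{m=p}^l\frac{\hat Z(u-\delta_m)}{\prod_{q\in[p,l]\setminus m}(u_m-u_q)\prod_{q\in[1-p,2r-l]\setminus m}(u_m+u_q-1)}.\tag{4.2}$$

For $l=p$ this says that $J_{p,p}=Z(u-\delta_p)/\Pi(u)$.

Let $p\le l<r$. On an $l$-line, $G_p$ and $z_{l+n+1}$ are constant, and $z_{l+n}-z_{l+n+1}$ is proportional to $1/y$. By Lemma 4.2, both $J_{p,l+1}$ and $(u_l+u_{2r-l}-1)(J_{p,l}-J_{p,l+1})$ are invariant under the interchange $s_l$ of $u_l$ and $u_{l+1}$. Hence

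$$J_{p,l+1}=\frac{(1-s_l)\{(u_l+u_{2r-l}-1)J_{p,l}\}}{u_l-u_{l+1}},$$

and (4.2) follows by induction, term by term.

Now translate $z_0,\dots,z_k$ by $\tau z_k$. This fixes every $g_j$, hence every $D_p$ and $W$. It multiplies $\Delta_p$ by $1+\tau G_p(z_k)$, and Lebesgue measure by $(1+\tau)^n$. The density vanishes where some $\Delta_p$ does, so integration by parts gives

$$\int\Big\{n+\sum_{p=1}^k(u_p+u_{1-p}-1)G_p(z_k)\Big\}\,d\mu_u=0.$$

Since $G_p(z_k)=1$ for $p>r$, the left side of (4.1) equals $\sum_{p\le r}(u_p+u_{1-p}-1)J_{p,r}$. By (4.2), the coefficient of $\hat Z(u-\delta_m)$ in this sum is its coefficient in (4.1) multiplied by

$$\sum_{p=1}^m(u_p+u_{1-p}-1)\frac{\prod_{q=1}^{p-1}(u_m-u_q)}{\prod_{q=1}^p(u_m+u_{1-q}-1)}.$$

This last sum telescopes to $1$. □

**PROOF OF THEOREM 4.1.** We use induction on $n$ with $r$ fixed.

*Continuation.* We use a standard consequence of resolution of singularities [Atiyah (1970)]. Integrate a product of complex powers of absolute values of real polynomials over a union of components of the complement of their zeros. If this converges for an open set of exponents, it continues meromorphically, with poles on a locally finite family of hyperplanes with real coefficients.

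To apply this, rescale all $\varepsilon$-parts by a common factor. The $X_i$ and $\Omega$ are homogeneous, and $W$ has degree one. Finiteness of $Z$ forces $W>0$ a.e. Integrating out the scale leaves a gamma factor times an integral of the stated kind. The function $B$ continues in the same way, by deforming its contours.

Thus $F=\hat Z-\hat B$ is symmetric and meromorphic. Its polar hyperplanes miss the open positive orthant, so each has the form

$$\sum_ia_iu_i=-b,\qquad a_i\ge0,\quad b\ge0.\tag{4.3}$$

*Reduction for $\hat B$.* Let $u_2$ become slightly negative. The contour of each $y_a$ acquires loops around $\pm u_2$. At most one variable can contribute a residue, because the integrand vanishes when $y_a=\pm y_b$.

At $u_1=-u_2$, the term without residues is killed by $1/\Gamma(u_1+u_2)$. The $2n$ residue terms, divided by $\Gamma(u_1+u_2)$, sum to $B'\prod_{i\ne1,2}\Gamma(u_i\pm u_2)$. Hence $\hat B=\hat B'$ there.

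The value in Lemma 4.1 is the limit of $\hat Z$ along a segment from the positive orthant, by convexity and dominated convergence. Symmetry and the induction hypothesis now show that $F$ is regular and zero at generic points of each hyperplane $u_i+u_m=0$, $i\ne m$.

*Recursion for $\hat B$.* Consider

$$R(\xi)=\frac{\prod_{q\notin I}(\xi+u_q)}{\prod_{q\in I}(\xi+1-u_q)\prod_a(\xi^2-y_a^2)}=1+\frac{\sum_iu_i-r}{\xi}+O(\xi^{-2}).$$

Insert the sum of its residues into the integral for $\hat B$. The residues at $u_m-1$ produce the right side of (4.1), with $\hat B$ for $\hat Z$. The residue at $y_a$ produces, as a function of $y=y_a$, a constant times

$$\sin2\pi y\prod_{b\ne a}(\sin^2\pi y-\sin^2\pi y_b)\prod_{q\notin I}\Gamma(u_q+1+y)\Gamma(u_q-y)\prod_{q\in I}\Gamma(u_q+y)\Gamma(u_q-1-y).$$

This is holomorphic and decays exponentially in the strip $-1\le\operatorname{Re}y\le0$. It is odd under $y\mapsto-1-y$, so it integrates to zero. The same holds at $-y_a$. Thus $\hat B$, and hence $F$, satisfies (4.1).

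*Uniqueness.* Consider the affine subspaces

$$u_p+u_{1-p}=m_p,\qquad p=1,\dots,k,$$

where the $m_p$ are nonnegative integers, at most one of them zero. A hyperplane (4.3) containing such a subspace must be $u_p+u_{1-p}=0$, which is not polar. So $F$ has a meromorphic restriction to each subspace, and this restriction vanishes if some $m_p=0$. Otherwise $\sum u_i-r\ge n>0$. Equation (4.1) and induction on $\sum m_p$ show that $F$ vanishes on all these subspaces.

Next, $\Pi F$ is bounded on $\operatorname{Re}u_1\ge\frac12$ when the other arguments are fixed and positive. For $Z$ this follows from $X_1\le1$. In $\Pi\hat B$, exactly $2n$ gamma factors in the denominator involve $u_1$. Moreover

$$|\Gamma(u_1+\mathrm ix)/\Gamma(u_1)|\le e^{\pi|x|/2},$$

because $|\operatorname{Im}\psi|\le\pi/2$ in this half-plane. The integrand of $B/\Gamma(u_1)^{2n}$ is therefore bounded by a polynomial times $\exp\{-2\pi(r-1)\sum|y_a|\}$, uniformly in $u_1$.

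A bounded holomorphic function on a right half-plane that vanishes on an infinite real arithmetic progression is zero. Fix $u_{1-p}\in(0,\frac12)$ for $p=1,\dots,k$. Using symmetry, apply this fact to $u_1,\dots,u_k$ in turn. Then $F$ vanishes on an open real set, and hence everywhere. □

## 5. The stationary law and the rates

### 5.1. *Calculus on a line*

**LEMMA 5.1.** *Let $u$ be positive with $u_i=u_{i+1}$, and let $m$ be the conditional law of $\mu_u$ on an $i$-line of type* (i) *or* (ii). *Put $A=u_i+u_{i^*}$, $\kappa=X_i/X_{i+1}$ and $y'=(1-s)y$. Then $E_m\log\kappa$ does not depend on the line. If $\phi$ is bounded and $|\phi(y')-\phi(y)|\le\text{const.}\,s$, then*

$$\iint\{\phi(y')-\phi(y)\}\,\nu_A(ds)\,m(dy)=-\operatorname{Cov}_m(\phi,\log\kappa).\tag{5.1}$$

*In type* (ii), *the function $L=\log\{(1-y')/(1-y)\}$ satisfies*

$$\iint L\,\nu_A(ds)\,m(dy)=\tfrac12\{\operatorname{Var}_m\log\kappa-\psi'(A)\}.\tag{5.2}$$

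**PROOF.** With $G=u_i+u_{-i}$, the density of $m$ in the two cases is proportional to

$$y^{A-1}(1-y)^{G-1}(1-xy)^{-G}\qquad\text{or}\qquad y^{A-1}(1-y)^{-1}e^{-ay/(1-y)}.$$

Put $\sigma=\kappa(y)\,s\,e^{-L}$. In type (i) this is $1-X_{-i}(y)/X_{-i}(y')$, and in type (ii) it is $W(y)-W(y')$.

Since $\nu_A(ds)=(y'/y)^{A-1}dy'/(y-y')$, direct substitution transforms $m(dy)\nu_A(ds)$ into

$$m(dy')\,\nu_G(d\sigma)\qquad\text{or}\qquad m(dy')\,e^{-\sigma}\sigma^{-1}d\sigma.$$

Let $R(z)=\Gamma(G)/\Gamma(G+z)$ in type (i), and $R(z)=1$ in type (ii). For small $z>0$,

$$\iint\{\phi(y')\sigma^z-\phi(y)(\kappa s)^z\}\,d\nu_A\,dm=\Gamma(z)\Big\{R(z)E_m\phi-\frac{\Gamma(A)}{\Gamma(A+z)}E_m(\phi\kappa^z)\Big\}.\tag{5.3}$$

We have $0\le(\kappa s)^z-\sigma^z\le zL(\kappa s)^z$, and $(s+L)(1+\kappa^\delta)$ is integrable for small $\delta$. We may therefore let $z\downarrow0$.

Taking $\phi=1$ gives $E_m\log\kappa=\psi(A)+R'(0)$. General $\phi$ then gives (5.1). To get (5.2), take $\phi=1$ and divide (5.3) by $-z$ before passing to the limit. □

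### 5.2. *Stationarity*

Let $u^+$ have all coordinates $c/2$ except $u^+_{r+1}=\theta$. Let $u^-$ have all coordinates $c/2$ except $u^-_r=\theta$.

**PROPOSITION 5.1.** *The law of $H$ under $\mu_u/Z(u)$ is the same for $u=u^+$ and $u=u^-$. It is stationary for the process* (2.5), *with the Lévy measures of Section* 2.3.

**PROOF.** Let $\phi$ be a $C^1$ function on the Grassmannian, and let $\Phi(u)$ be the mean of $\phi(H)$ under $\mu_u/Z(u)$. Then $\partial_i\Phi=\operatorname{Cov}(\phi,\log X_i)$. By Lemma 4.2 for lines of type (iii), $\Phi$ is symmetric in $u_{-n},u_{1-n}$ and also in $u_r,u_{r+1}$. This proves the first assertion.

Split the generator as $\mathscr L^++\mathscr L^-$, according to the sign in (2.5). The jumps of $\mathscr L^+$ move along the $i$-lines with $1-n\le i<r$. At $u^+$ each of these has $u_i=u_{i+1}$, and $\nu_A$ is the Lévy measure of the corresponding transition.

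Integrate (5.1) over the lines. Since $E_m\log\kappa$ is constant, the conditional covariances average to the full covariance. The sum over $i$ telescopes, giving

$$E\,\mathscr L^+\phi=(\partial_r-\partial_{1-n})\Phi(u^+).$$

The same argument at $u^-$, for $r<i<2k-n$, gives

$$E\,\mathscr L^-\phi=(\partial_{-n}-\partial_{r+1})\Phi(u^-).$$

These two expressions cancel, by the symmetries of $\Phi$.

The $C^1$ functions form a core for the generator. Indeed, the semigroup with jumps $s\le\frac12$ preserves $C^1$, and the remaining jumps are a bounded perturbation. Stationarity follows. □

### 5.3. *Proof of Theorem 2.1*

Start (2.5) in the stationary law, and let $M=|\det(f_1,\dots,f_n)|=D_0^{1/2}$. The initial minors are nonzero with a common sign, and the evolution has nonnegative minors. So the vector of all $n\times n$ minors grows at rate $S_n$. The ratio of $M$ to the norm of this vector is stationary and positive. By the ergodic theorem, $S_n$ is the mean increase of $\log M$ per unit time.

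The plus jumps with $j<n$ and the minus jumps with $j\le n$ multiply $M$ by $1/(1-s)$. Together they contribute $(2n-1)\psi'(c)$.

The only other jump that changes $M$ is the plus jump at $j=n$. It moves along a $0$-line, where $M\propto(1-y)/y$, and it increases $\log M$ by $L-\log(1-s)$. By (5.2) with $A=c$,

$$S_n=(2n-\tfrac12)\psi'(c)+\tfrac12\operatorname{Var}\log(X_0/X_1).$$

The variance is $(\partial_0-\partial_1)^2\log Z(u^+)$. By Theorem 4.1, $Z$ is $B$ divided by the gamma factors of the unlinked pairs. There are $2n-1$ such pairs containing $0$ and $2n$ containing $1$. None contains both, and none of these contains $r+1$, since $r\ge2$. Therefore

$$\operatorname{Var}\log(X_0/X_1)=4E\sum_a\operatorname{Re}\psi'(\tfrac12c+\mathrm ix_a)-(4n-1)\psi'(c),$$

where $E$ refers to the normalized integrand of $B$, with $y_a=\mathrm ix_a$.

The identity $|\Gamma(\mathrm ix)|^{-2}=x\sinh(\pi x)/\pi$ turns that integrand into (2.4), with one factor modified as in Section 2.3. The terms in $\psi'(c)$ cancel, leaving (2.3). The reductions of Section 2.3 complete the proof. □

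**REMARK 5A.** In case (b) with $N=2$, $n=1$ and $c=1$, integrating out the $\varepsilon$-parts gives $v=f_1/(f_1+f_2)$ the stationary density

$$\frac3{\pi^2}\Big\{-\frac{\log v}{1-v}-\frac{\log(1-v)}v\Big\}.$$

The two rates are $2\alpha\pi^2/15$ and $8\alpha\pi^2/15$.

## 6. Further developments

**6A. *Unequal parameters.*** The telescoping in Proposition 5.1 uses the equality of the hazards' parameters. Apart from the end transition treated in Section 2.3, we have no formula for ladders with state-dependent parameters, nor for other transition diagrams.

**6B. *Fluctuations.*** Long-range credible bands would require the asymptotic variance of $\log S(t)$ as well as its rate. It would be useful to know whether this variance also has a closed form when $c=1$.

## APPENDIX

We use the following theorem of Oh (2011), conjectured by Postnikov (2006). Suppose a real matrix of full row rank has nonnegative maximal minors. Suppose a second matrix of the same size has the same rank as the first on every cyclic interval of columns. Then every maximal minor that vanishes for the first matrix vanishes for the second.

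**LEMMA A.1.** *$\mathscr R$ is nonempty and open. A minor is positive on $\mathscr R$ if it has at most $n$ thin indices, and is zero otherwise.*

**PROOF.** Take a point of $\mathscr R$. Since $\Delta_1>0$, the vectors $h_{1-n},\dots,h_0$ span $\varepsilon\mathbb R^n$, and $f_1,\dots,f_n$ are independent.

We first show that no $n\times n$ minor of $(f_1,\dots,f_N)$ vanishes. Otherwise, after reflection if necessary, there are $j$ and an index set $T$ with $\det(f_T,f_j)=0\ne\det(f_T,f_{j+1})$.

If $j\ge n$, add a small multiple of $h_{j+1}$ to the single column $h_j$. The $2n$ columns ending at $j$ form $\Delta_{j-n+1}$, so no cyclic interval changes rank. Yet the minor on $\{1-n,\dots,0\}\cup T\cup\{j\}$ ceases to vanish, contradicting Oh's theorem.

If $j<n$, add a small multiple of $h_{-j-1}$ to $h_{-j}$ instead. The $2n$ columns starting at $-j$ form $\Delta_{n-j}$. The minor on $(-T)\cup\{-j\}\cup\{1,\dots,n\}$ gives the same contradiction.

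Every cyclic interval satisfies one of the following.

- It lies within, or contains, the index set of some $\Delta_p$.
- It consists of thin indices. Any $n$ consecutive thin columns are independent.
- It contains $n$ consecutive thin columns. Its rank is then $n$ plus the rank of a subset of the $f_j$.

Hence all interval ranks are constant on a neighbourhood of $\mathscr R$. By Oh's theorem, $\mathscr R$ is open and the same minors vanish at all its points.

It remains to exhibit one configuration with the stated positive minors. Start with $h_j=e_j$ for $1\le j\le n$, and the other members of $h_0,\dots,h_k$ zero. The only nonzero minor is on $\{\pm1,\dots,\pm n\}$. Apply many times, in rotation, the maps

$$h_j\mapsto h_j+h_{j\pm1}\ \ (0<j<k),\qquad h_0\mapsto h_0+h_{-1},\qquad h_k\mapsto h_k+h_{k+1}.$$

Minors remain nonnegative and never decrease. Positivity spreads by moving one index at a time to a vacant neighbour. Such moves are available in both directions within $(0,k)$ and within $(k,2k)$. They are also available from $(k,2k)$ through either endpoint into $(0,k)$. Thus every set with at most $n$ thin indices is reached. Larger thin sets are dependent. □

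**LEMMA A.2.** *Let primes refer to $(k-1,n-1)$. For $n=1$, take $\mathscr R'$ to be a point, with $X_i'=1$ and $W'=0$. There are coordinates $\beta_p\in(0,1)$ for $n<p<k$, $\gamma_p\in(0,1)$ for $n\le p<k$, and $w>0$, which identify $\mathscr R$ with $\mathscr R'\times(0,1)^{2r-1}\times(0,\infty)$. In these coordinates,*

$$\Omega=\Omega'\,\frac{dw}w\prod_p\frac{d\beta_p}{\beta_p(1-\beta_p)}\prod_p\frac{d\gamma_p}{\gamma_p(1-\gamma_p)},\qquad W=W'+w.$$

*With $\beta_n=1$, we also have*

$$\begin{aligned}
X_i&=X_i'&&(2-n\le i<n),\\
X_p&=\beta_p\gamma_pX_p'&&(n\le p<k),\\
X_k&=w(1-\gamma_{k-1})X_k',\\
X_{2k-p}&=(1-\beta_p)(1-\gamma_{p-1})X_{2k-p}'&&(n<p<k),
\end{aligned}$$

$$\frac{X_{1-n}}{X_{-n}}=w\prod_{p=n}^{k-1}\frac{\gamma_p}{1-\gamma_p}\prod_{p=n+1}^{k-1}\frac{1-\beta_p}{\beta_p}.\tag{A1}$$

**PROOF.** Normalize $g_1=e_1$, and write $h_l=(\xi_l+\varepsilon\eta_l)e_1+\bar h_l$, where $\bar h_l$ has first coordinate zero. Put $h_l'=\bar h_{l+1}$ for $0\le l<k$. The primed determinant is $[h_{-1},h_0+h_1,\,\cdot\,]$. So $h'$ has nonnegative minors, and Lemma A.1 gives $h'\in\mathscr R'$. For $p<n$ we have $\Delta_p'=\Delta_p$ and $D_p'=D_p$.

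*Identities.* For $n\le p\le k$ define

$$\Delta_p''=[e_1,h_{p-n+1},\dots,h_{p+n-1}],\qquad D_p''=[e_1,g_{p-n+2},\dots,g_{p+n}].$$

These are positive by Lemma A.1, and $\Delta_n''=\Delta_n$, $D_n''=D_n$. The Desnanot–Jacobi identity for the bordered determinants gives

$$\begin{aligned}
D_p\Delta_p''&=\Delta_pD_p''+\Delta_{p+1}D_{p-1}''&&(n<p<k),\\
D_p''\Delta_p'&=\Delta_p''D_p'+\Delta_{p+1}''D_{p-1}'&&(n\le p<k),\\
D_k\Delta_k''&=\Delta_kD_k''.
\end{aligned}$$

Let $\beta_p$ and $\gamma_p$ be the proportions contributed by the first terms on the right of the first two identities. Put $w=D_{k-1}''/D_k''$. The formulae for the individual $X_i$ follow by substitution.

Expand $e_1$ over $\mathbb D$ in the basis $g_{r+1},\dots,g_k$, and let $a+\varepsilon b$ be the first coefficient. Then

$$D_k''=aD_k,\qquad D_{k-1}''=-bD_k,\qquad D_{k-1}'=a^2D_k,\qquad W'=W+b/a.$$

Thus $W=W'+w$. The products in (A1) telescope, and $D_{k-1}'D_k=(D_k'')^2$ then proves (A1).

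*Coordinates.* Fix $h'$. Temporarily allow $g_1=\xi_1e_1$, dividing out the positive rescaling of $(\xi,\eta)$. Since $\eta_{2k-j}=\xi_j$, the free variables may be taken as

$$\eta_1,\dots,\eta_{k+n-1},\qquad\xi_1,\dots,\xi_r.$$

The remaining group freedom adds an arbitrary real linear functional of $\bar h_l$ to $\eta_l$. Remove it by setting $\eta_1=\dots=\eta_{2n-2}=0$. The Jacobian is $\Delta_{n-1}'$. (For $n=1$, every $\Delta_p'$ is read as $1$.)

The quantities $\Delta_n'',\dots,\Delta_k''$ are triangular linear functions of the remaining $\eta$'s, with diagonal entries $\pm\Delta_{n-1}',\dots,\pm\Delta_{k-1}'$. Given these, $\Delta_{n+1},\dots,\Delta_k$ are triangular affine functions of $\xi_1,\dots,\xi_r$, with diagonal entries $\Delta_{n+1}'',\dots,\Delta_k''$. Hence these $2r+1$ quantities are coordinates on the fibre, and

$$\Omega=\Omega'\prod_{p=n}^kd\log\Delta_p''\prod_{p=n+1}^kd\log\Delta_p\quad\text{modulo the rescaling}.$$

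Both $\xi_1$ and $\Delta_k''$ have degree one under the rescaling. We may therefore normalize $\Delta_k''=1$ in place of $\xi_1=1$.

*Range.* All positive values of the coordinates occur. Indeed, the product of $\mathscr R'$ and the orthant is connected, by induction, and $\mathscr R$ is a nonempty open subset of it. At a limit point of $\mathscr R$ in this product, the minors are nonnegative and $\xi_1\ge0$.

If $\xi_1=0$, then $h_0=-h_1$, and the minor $[h_0,h_2,\dots,h_{2n}]=-\Delta_{n+1}$ would be negative. So $\xi_1>0$. Since $\Delta_p=\xi_1^2\Delta_p'$ for $p<n$ and $\Delta_n=\xi_1\Delta_n''$, the limit lies in $\mathscr R$. Thus $\mathscr R$ is the whole product.

Finally, the odds of $\gamma_p$ are $\Delta_p''/\Delta_{p+1}''$ times a function of $h'$. Given $h'$ and the $\eta$'s, the odds of $\beta_p$ are proportional to $\Delta_p/\Delta_{p+1}$. Also $w$ is proportional to $1/\Delta_k$, because $\Delta_k^2/D_k$ is the squared determinant of the $\varepsilon$-parts of $h_k,\dots,h_{k+n-1}$. The change to log odds and $\log w$ is therefore bijective, with Jacobian $\pm1$. □
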